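# Symbolic Numeric Planning without Choosing a Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

The pattern encoding of Cardellini, Giunchiglia and Maratea dominates the rolled-up encoding when the pattern is complete, and a relaxed-relaxed-∃ encoding when its order is compatible with the pattern. We give one encoding that needs neither a pattern nor an order. Let $N$ be the size of the variables and actions of a linear numeric problem, with coefficients in binary. For every $K\ge N$, our transition relation has size $O(K\log K)$, and our encoding dominates the encodings of all patterns of size at most $K$ (taken with an extra precondition test that their correctness requires). It also rolls whole sequences of actions, which on some problems makes it exponentially smaller than any satisfiable pattern formula. It uses only linear arithmetic when the actions eligible for rolling have constant increments. Among correct linear transition relations independent of the initial state and goal, size $\Omega(N\log N)$ is necessary in the worst case to dominate all orders. Unless NP = RP, no polynomial-time pattern selection achieves this with patterns of length subquadratic in the number of actions.

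## Introduction

In planning as satisfiability (Kautz and Selman 1992), a transition relation is unrolled $n$ times, and a solver looks for a plan among the models. An encoding is thus judged by how much one step can do and by how large that step is. For numeric problems, the rolled-up encoding (Scala et al. 2016) lets a step repeat actions, and the relaxed-relaxed-∃ ($R^2\exists$) encoding (Bofill, Espasa and Villaret 2017) lets it chain actions in a fixed order. Cardellini, Giunchiglia and Maratea (2024), henceforth CGM, combine the two by means of a fixed sequence of actions, the pattern. By their Theorem 2, a complete pattern dominates the rolled-up encoding, and a pattern dominates the $R^2\exists$ encodings compatible with it. Later work extends patterns to temporal problems (Cardellini and Giunchiglia 2025a) and grows and compresses them during search (Cardellini and Giunchiglia 2025b). In each formula, the pattern is still fixed before the solver is called.

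Here we strengthen CGM's theorem with a *universal encoding*, in which the solver picks the pattern. For a problem of size $N$ and a budget $K\ge N$, one step of size $O(K\log K)$ covers every valid step of every pattern of size at most $K$. In particular, the compatibility assumption disappears. A step can also repeat sequences of actions any number of times, provided that all passes after the first change the state by the same amount. If the actions eligible for rolling have constant increments, we restrict the permitted amounts and obtain a linear formula. For simple numeric problems these conditions exclude no repetition.

We then prove three lower bounds. The first two concern linear transition relations that do not depend on the initial state and goal: the logarithmic factor is necessary, and nested repetitions cannot be covered at any size. The third shows that, unless NP = RP, patterns computed in polynomial time cannot dominate all orders with subquadratic length.

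Several of our tools come from other areas. Repeating a sequence symbolically is known in verification as acceleration (Finkel and Leroux 2002). The closest construction is that of Decker and Pirogov (2019), who let an SMT solver choose a sequence of loops in a counter system with constant updates, and check each loop on its extreme passes. They represent the counters at every position, so their formula grows with the product of the length and the system size. We replace this product by a quasi-linear function of the sum. To do so we use the quasi-linear simulation of random-access machines (Gurevich and Shelah 1989; Ben-Sasson et al. 2013) and offline memory checking (Blum et al. 1994).

We first fix the notation and recall the earlier encodings. We then construct ours and prove the domination theorem, and we end with the lower bounds. A small example accompanies the construction.

## Preliminaries

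We use CGM's formalism. A *numeric planning problem* $\Pi=\langle V_B,V_N,A,I,G\rangle$ has Boolean variables $V_B$, rational variables $V_N$, actions $A$, an initial state $I$ and goals $G$. Goals are propositional combinations of Boolean and linear conditions. Put $V=V_B\cup V_N$ and identify $\bot,\top$ with $0,1$, so that states are vectors in $\mathbb Q^V$.

An action is a pair $a=\langle\mathrm{pre}(a),\mathrm{eff}(a)\rangle$. Preconditions have the form $v=\top$, $v=\bot$ or $\psi\unrhd0$, where $\psi$ is a linear expression over $V_N$, possibly with a constant term, and ${\unrhd}\in\{\ge,>,=\}$. Effects have the form $v:=\top$, $v:=\bot$ or $v:=\psi$. They assign distinct variables and are applied simultaneously. We write $v\mathrel{+}=\psi$ for $v:=v+\psi$, and likewise $v\mathrel{-}=\psi$. A *plan* is a sequence of actions that is executable in $I$ and ends in a state satisfying $G$. The problem is *simple* if all numeric effects are increments by constants.

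Preconditions and effects make sense at every vector of $\mathbb Q^V$. For a sequence $\alpha$, let $f_\alpha$ be the composition of its effects and $D_\alpha$ the set of vectors where it is executable. The map $f_\alpha$ is affine. The set $D_\alpha$ is convex, being an intersection of affine preimages of half-spaces and hyperplanes. We write $\alpha^k$ for $k$ consecutive copies, or *passes*, of $\alpha$.

The *size* $\|a\|\ge1$ of an action is its number of symbols, where a variable counts as one and numerators and denominators are written in binary. The size $\|\alpha\|$ of a sequence is the sum over its entries, and
$$N=|V|+\sum_{a\in A}\|a\|.$$
We assume $N\ge2$. In the size of a *formula*, each variable and each numeral counts as one symbol. (The numerals in our transition relation will have $O(\log K)$ bits.) A formula is *linear* if it is a propositional combination of Boolean variables and of linear equations and inequalities over rational and integer variables.

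**Example.** A ferry carries one item at a time, using the actions
$$\mathtt{load}:\langle\{p=\bot,\ x\ge1\},\{p:=\top,\ x\mathrel{-}=1\}\rangle,$$
$$\mathtt{unload}:\langle\{p=\top\},\{p:=\bot,\ y\mathrel{+}=1\}\rangle.$$
Initially $p=\bot$, $x=Q$ and $y=0$, for an integer $Q\ge2$. The goal is $y=Q$. The only plan is $(\mathtt{load};\mathtt{unload})^Q$.

## Symbolic Planning Without a Fixed Pattern

### Symbolic Planning

An encoding $\Pi^E$ is given by a *transition relation* $\mathcal T^E$ and a decoding of its models into sequences of actions. Here $\mathcal T^E$ is a formula over $V$, a copy $V'$ and further variables. The formula $\Pi^E_n$ chains $n$ copies of $\mathcal T^E$, and asserts $I$ on the first state and $G$ on the last.

The encoding is *correct* if the sequence decoded from any model of $\mathcal T^E$ is executable in the state given by $V$ and leads to the state given by $V'$. It is *complete* if every execution of a single action is decoded from some model. Among correct encodings, $\Pi^{E_1}$ *dominates* $\Pi^{E_2}$ if $\Pi^{E_1}_n$ is satisfiable whenever $\Pi^{E_2}_n$ is.

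### Rolled-up, $R^2\exists$ and Pattern Encodings

An action $a$ is *eligible for rolling* if

1. no Boolean effect of $a$ contradicts a precondition of $a$,
2. each numeric effect is a *linear increment* $v\mathrel{+}=\psi$ or a *simple assignment* $v:=\psi$, where $\psi$ contains no variable assigned by $a$, and
3. $a$ has at least one linear increment.

We say that $\Pi$ has *constant rates* if all linear increments of eligible actions are by constants. Simple problems have constant rates. Without constant rates, the pattern encoding in general contains products of variables.

A *pattern* is a sequence ${\prec}=a_1;\dots;a_r$ of actions. We need only the following property of its encoding $\Pi^\prec$.

**(P)** Each model of $\mathcal T^\prec$ describes an execution of a sequence $a_1^{k_1};\dots;a_r^{k_r}$, where $k_i\in\mathbb N$, and $k_i\le1$ unless $a_i$ is eligible for rolling.

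The rolled-up encoding $\Pi^R$ satisfies (P) for a pattern that lists each action once. For a total order $<$ on $A$, the steps of the $R^2\exists$ encoding $\Pi^<$ are exactly the executions of subsequences of $<$.

Property (P) requires a small repair. The axioms in the arXiv version of CGM test a numeric precondition only at the first and last executions of a rolled action. For $a=\langle\{x+y\ge0\},\{x:=-5,\ y\mathrel{+}=1\}\rangle$ and $x=y=0$, they accept $a^6$, although the second execution is impossible. Throughout, $\Pi^\prec$ and $\Pi^R$ also test the second execution, which suffices by Lemma 1 below. This removes only invalid sequences.

**Example (cont'd).** Neither action is eligible. Hence, for every pattern of length $r$, the formula $\Pi^\prec_n$ is satisfiable only if $nr\ge2Q$. This is exponential in the binary length of the problem.

### Universal Encoding

We first show that three passes suffice to verify a long repetition. We then write a nondeterministic program that performs such verifications, and finally we encode its runs.

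A *block* is a nonempty sequence $\alpha$ with an exponent $k\ge1$. It stands for $\alpha^k$, and its *cost* is $\|\alpha\|$, whatever $k$ is. Let $c_\alpha(v)$ be the sum, with multiplicities, of the constants $c$ in the effects $v\mathrel{+}=c$ of $\alpha$.

Consider an execution of the block, and let $s_i$ be the state after pass $i$. The execution is *rollable* if $k=1$, or if there is a vector $\delta$ such that

1. $s_{i+1}-s_i=\delta$ for $1\le i<k$, and
2. if $\Pi$ has constant rates, then $\delta(v)\in\{0,c_\alpha(v)\}$ for every $v\in V$.

**Lemma 1.**

1. *Let $\kappa\in\mathbb N$. The sequence $\alpha^{\kappa+2}$ is executable in $s$, with $s_i=g+(i-1)\delta$ for $1\le i\le\kappa+2$, if and only if*
$$\begin{gathered}s,\ g,\ g+\kappa\delta\in D_\alpha,\qquad f_\alpha(s)=g,\\ f_\alpha(g)=g+\delta,\qquad f_\alpha(g+\kappa\delta)=g+(\kappa+1)\delta.\end{gathered}\tag{1}$$
2. *Every execution of a block $a^k$ with $a$ eligible is rollable. If $\Pi$ is simple, every execution of every block is rollable.*

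*Proof.* 1. The conditions in (1) describe passes $1$, $2$ and $\kappa+2$, so they are necessary. Assume that they hold. By convexity, the segment from $g$ to $g+\kappa\delta$ lies in $D_\alpha$. The affine map $x\mapsto f_\alpha(x)-x$ equals $\delta$ at both ends, and hence on the whole segment. So $\alpha$ leads from $g+i\delta$ to $g+(i+1)\delta$ for $0\le i\le\kappa$.

2. While an eligible $a$ is repeated, the expressions $\psi$ in its increments and assignments keep their values. A variable with effect $v\mathrel{+}=\psi$ therefore changes by the same amount in each pass. Under constant rates this amount is $c_a(v)$. All other variables are unchanged after the first pass.

In a simple problem, each pass changes a numeric variable $v$ by $c_\alpha(v)$. A Boolean variable is either untouched or has the same value at the end of every pass. ∎

A *program* is a directed multigraph with a distinguished node, the *hub*. It acts on *cells* holding rationals. Each edge is labelled either by $\mathsf{guess}\ x$, which writes an arbitrary value in cell $x$, or by one of the tests
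$$\top,\quad x=1,\quad x+y=z,\quad x\ge0,\quad x>0,\quad x\in\mathbb N,\quad x\times y=z.$$
A test changes no cell and can be traversed only when it holds. A *run* is an execution along a walk from the hub to the hub.

We describe programs by *rules*. A rule is a list of guesses, tests as above, tests of linear conditions, and simultaneous linear assignments. Its size is measured as for actions.

A rule of size $\ell$ becomes a cycle through the hub with $O(\ell)$ edges, private inner nodes and private scratch cells, as follows. The values $1$ and $0$, sums and differences are obtained by guessing a scratch cell and testing it; for $0$ the test is $z+z=z$. Equality is tested by adding $0$. Multiplication by a positive integer $q$ takes $O(1+\log q)$ doublings and additions. To obtain $x/q$, guess $z$ and test $qz=x$. Thus any linear expression is evaluated with a number of edges linear in its size, and without product tests. An assignment first evaluates all right-hand sides, and then guesses each assigned cell and tests it for equality.

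The program $P_\Pi$ has cells $\mathit{mode}$, $h$ and $\kappa$. For each $v\in V$ it has three copies $v^{(1)}=v$, $v^{(2)}$, $v^{(3)}$, and cells $g_v,\delta_v,\Delta_v,d_v,e_v,o_v$. It consists of a loop at the hub labelled $\top$, called $\mathsf{skip}$, and of the following rules, for $a\in A$ and $v\in V$.

1. $\mathsf{do}(a)$: test $\mathit{mode}=0$ and $\mathrm{pre}(a)$; apply $\mathrm{eff}(a)$.
2. $\mathsf{begin}$: test $\mathit{mode}=0$; guess $\kappa$; test $\kappa\in\mathbb N$; set $\mathit{mode}:=1$.
3. $\mathsf{open}(v)$: test $\mathit{mode}=1$ and $o_v=0$; guess $g_v,\delta_v,\Delta_v$; set
$$v^{(2)}:=g_v,\quad v^{(3)}:=g_v+\Delta_v,\quad d_v:=0,\quad e_v:=0,\quad o_v:=1,\quad h\mathrel{+}=1.$$
4. $\mathsf{body}(a)$: test $\mathit{mode}=1$, and $o_v=1$ for each $v$ occurring in $a$. On each of the three copies, test $\mathrm{pre}(a)$ and apply $\mathrm{eff}(a)$. For each effect $v\mathrel{+}=c$ of $a$ with $c$ constant, set $d_v\mathrel{+}=c$ and $e_v\mathrel{+}=c\kappa$.
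5. $\mathsf{turn}$: test $\mathit{mode}=1$; set $\mathit{mode}:=2$.
6. $\mathsf{close}(v,J)$: test $\mathit{mode}=2$, $o_v=1$, $J$, and
$$v=g_v,\qquad v^{(2)}=g_v+\delta_v,\qquad v^{(3)}=g_v+\Delta_v+\delta_v;$$
set $v:=v^{(3)}$, $o_v:=0$ and $h\mathrel{-}=1$.
7. $\mathsf{end}$: test $\mathit{mode}=2$ and $h=0$; set $\mathit{mode}:=0$.

There is one $\mathsf{close}$ rule for $J=(\delta_v=0\wedge\Delta_v=0)$ and one for $J=(\delta_v=d_v\wedge\Delta_v=e_v)$. If $\Pi$ does not have constant rates, there is a third, for $J=(\kappa\times\delta_v=\Delta_v)$.

The rules $\mathsf{do}(a)$ and $\mathsf{body}(a)$ have size $O(\|a\|)$, and the others have constant size. So $P_\Pi$ has $O(N)$ nodes, edges and cells. Since variables are opened and closed individually, a block pays only for those that it mentions.

Call the memory *idle* if $\mathit{mode}=h=0$ and all $o_v=0$. Ignoring $\mathsf{skip}$, a run that starts and ends with $\mathit{mode}=0$ splits into rules $\mathsf{do}(a)$ and segments from $\mathsf{begin}$ to $\mathsf{end}$. We decode $\mathsf{do}(a)$ as $a$. We decode a segment as $\alpha^{\kappa+2}$, where $\alpha$ lists the actions of its $\mathsf{body}$ rules.

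**Lemma 2.** *Start from any idle memory whose cells $V$ hold a state $s$.*

1. *A run ending with $\mathit{mode}=0$ ends idle. Its decoded sequence is executable in $s$ and leads to the final content of the cells $V$.*
2. *Every rollable execution of a block $\alpha^k$ from $s$ is decoded from such a run with at most $\gamma\|\alpha\|$ edges, where $\gamma$ is an absolute constant.*

*Proof.* 1. The claim is clear for $\mathsf{do}(a)$, so by induction it suffices to consider one segment. Let $W$ be the set of variables that it opens. Each is opened exactly once, before $\mathsf{turn}$. Since $h$ counts the open variables, each is closed exactly once, after $\mathsf{turn}$. Thus the segment ends idle.

Every variable of $\alpha$ belongs to $W$, and no $\mathsf{body}$ rule touches a copy of $v$ before $\mathsf{open}(v)$. From that point on $e_v=\kappa d_v$, so each choice of $J$ implies $\Delta_v=\kappa\delta_v$.

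Define the vectors $g$ and $\delta$ by the guessed values on $W$, and by $g(v)=s(v)$ and $\delta(v)=0$ outside $W$. The three copies then execute $\alpha$ from $s$, $g$ and $g+\kappa\delta$, restricted to $W$. The tests in the $\mathsf{body}$ rules give the memberships in (1), and the $\mathsf{close}$ rules give its equations on $W$. Outside $W$ the equations hold because $\alpha$ does not assign those variables. By Lemma 1, $\alpha^{\kappa+2}$ leads from $s$ to $g+(\kappa+1)\delta$. This is the vector that the segment leaves in $V$.

2. If $k=1$, use $\mathsf{do}$ for each action of $\alpha$. Otherwise use one segment with $\kappa=k-2$. Open exactly the variables of $\alpha$, guessing the coordinates of $g=s_1$, $\delta=s_2-s_1$ and $\Delta=\kappa\delta$. Then apply $\mathsf{body}$ along $\alpha$. Afterwards $d_v=c_\alpha(v)$ and $e_v=\kappa c_\alpha(v)$, so by rollability each open variable satisfies some available $J$. The remaining tests succeed by (1). The rules used have total size $O(\|\alpha\|)$. ∎

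**Example (cont'd).** The plan is decoded from one segment, which opens $p,x,y$ and applies $\mathsf{body}(\mathtt{load})$ and $\mathsf{body}(\mathtt{unload})$. It has $\kappa=Q-2$, $g=(0,Q-1,1)$ and $\delta=(0,-1,1)$. Its length does not depend on $Q$.

Unrolling the program in the usual way would copy all cells and edges at every instant. The next lemma avoids this. It is the known technique credited in the introduction, adapted to rational cells.

**Lemma 3.** *Let a program have at most $H$ nodes, $H$ edges and $H$ cells. There is a formula of size $O(H\log H)$, computable in time polynomial in $H$, whose models describe exactly the runs with $H$ edges. It has variables $u_c$ and $u'_c$ for the initial and final contents of each cell $c$. It is linear if the program has no product test.*

*Proof.* For $\ell$ a power of two, there is an explicit network of $O(\ell\log\ell)$ two-input switches whose settings realize all permutations of $\ell$ inputs (Waksman 1968). Represent each wire by a tuple of variables, and each switch by a Boolean variable that selects between copying and swapping. This gives a linear formula of size $O(\ell\log\ell)$ saying that two lists of $\ell$ tuples of constant width are equal as multisets. For other lengths, pad both lists with the same constant tuples.

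Number the nodes, cells and instruction types. An edge is then a tuple of six integers: source, target, type and three cells. Unused cell positions are filled arbitrarily.

For $1\le t\le H$, introduce a tuple $E_t$ of six rational variables and a variable $k_t$ ranging over $\mathbb N$. Instant $t$ makes the *accesses* $j=3t-2,\,3t-1,\,3t$, whose addresses $c_j$ are the last three entries of $E_t$. Access $j$ has variables $r_j$ and $w_j$ for the values read and written, and a stamp $\tau_j$. Each cell $c$ has a further variable $\tau'_c$. The formula has three parts.

*Control.* The source of $E_1$ and the target of $E_H$ are the hub, and the target of $E_t$ is the source of $E_{t+1}$. Consider the list of the tuples $(1,e)$, for the edges $e$, and $(0,E_t)$, for the instants $t$. We require it to equal, as a multiset, a list of fresh tuples $(b_i,F_i)$ satisfying
$$b_1=1,\qquad b_i=0\rightarrow F_i=F_{i-1}\quad(i>1).$$
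By induction on $i$, every $F_i$ is then an edge, and hence so is every $E_t$. Conversely, if every $E_t$ is an edge, list each $(1,e)$ followed by the tuples $(0,E_t)$ with $E_t=e$.

*Instructions.* We require $w_j=r_j$, except for the first access of a guess. For each type of test occurring in the program, if $E_t$ has that type, the values read at instant $t$ must pass the test. Membership in $\mathbb N$ is written $r_{3t-2}=k_t$.

*Memory.* We require $\tau_j<j$ for all $j$, and the multiset equality
$$\{(c,u_c,0)\}_c\uplus\{(c_j,w_j,j)\}_j=\{(c_j,r_j,\tau_j)\}_j\uplus\{(c,u'_c,\tau'_c)\}_c.$$
Fix a cell $c$ with accesses $j_1<\dots<j_q$, and put $j_0=0$. Its tuples on the left have the distinct stamps $j_0,\dots,j_q$. The right-hand tuple of access $j_1$ must match stamp $j_0$, the only smaller one. Inductively, that of access $j_i$ must match stamp $j_{i-1}$, because the earlier stamps are taken. The tuple containing $u'_c$ matches the remaining stamp $j_q$. So every access reads the latest value of its cell, and $u'_c$ is the final value. Conversely, any run satisfies the equality with these stamps.

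The three parts together describe exactly the runs with $H$ edges. They use two networks on $O(H)$ inputs and $O(H)$ further symbols. ∎

Fix an integer *budget* $K\ge N$. Take $\gamma$ to be an integer large enough that $P_\Pi$ has at most $\gamma N$ nodes, edges and cells, and set $H=2\gamma K$. The transition relation $\mathcal T^U$ of the *universal encoding* $\Pi^U$ is the conjunction of

1. the formula of Lemma 3 for $P_\Pi$ and $H$,
2. the conditions that $u$ is idle and $u'_{\mathit{mode}}=0$, and
3. the links $u_v=v$ and $u'_v=v'$ for $v\in V$.

For Boolean $v$, the link $u_v=v$ stands for $(v\rightarrow u_v=1)\wedge(\neg v\rightarrow u_v=0)$, and likewise for $v'$. A model is decoded by decoding its run.

**Theorem 1.** *Let $\Pi$ be a numeric planning problem and let $K\ge N$. Take $\Pi^\prec$ and $\Pi^R$ with the test at the second execution.*

1. *$\Pi^U$ is correct and complete.*
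2. *$\mathcal T^U$ has size $O(K\log K)$, is computable in time polynomial in $K$, and does not depend on $I$ or $G$. It is linear if $\Pi$ has constant rates.*
3. *Suppose that a plan splits into rollable executions of blocks, each of cost at most $K$, with total cost $C$. Then $\Pi^U_n$ is satisfiable for every $n\ge C/K$.*
4. *For every pattern $\prec$, if $\Pi^\prec_n$ is satisfiable, then so is $\Pi^U_{n'}$ for every $n'\ge n\|{\prec}\|/K$. In particular, $\Pi^U$ dominates $\Pi^\prec$ whenever $\|{\prec}\|\le K$.*
5. *$\Pi^U$ dominates $\Pi^R$, and it dominates $\Pi^<$ for every total order $<$.*

*Proof.* Correctness follows from Lemma 3 and the first part of Lemma 2. By the second part of Lemma 2, consecutive rollable executions of total cost at most $2K$ are decoded from a run with at most $H$ edges. After padding with $\mathsf{skip}$, this run gives a model of $\mathcal T^U$. A single action is a special case, so the encoding is complete.

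Item 2 follows from Lemma 3, since the only product test occurs in the third kind of $\mathsf{close}$ rule.

For item 3, assign a block to step $i\ge0$ if the total cost of the blocks before it lies in $[iK,(i+1)K)$. Costs are positive, so $i<C/K\le n$. Each step receives consecutive blocks, possibly none, of total cost less than $2K$. Each step therefore has a model, and these models chain from $I$ to a goal state.

For item 4, property (P) gives a plan made of blocks $a^k$, with $k=1$ or $a$ eligible. Their executions are rollable, by definition or by Lemma 1. Each has cost at most $N\le K$, and the total cost is at most $n\|{\prec}\|$. Now apply item 3.

For item 5, both encodings satisfy (P) for a pattern listing each action once. Such a pattern has size at most $N$, so the same argument applies. ∎

The proof of item 4 also works when each step has its own pattern, with $n\|{\prec}\|$ replaced by the sum $C$ of their sizes. It thus covers patterns found by any search procedure. Taking $K=N$, whatever problem they solve is solved by a universal formula of size $O((C+N)\log N)$, apart from $I$ and $G$.

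**Example (cont'd).** With $K=N$, the formula $\Pi^U_1$ is satisfiable for every $Q$, and its transition relation is one fixed linear formula. Every pattern needs at least $2Q$ action variables over all its steps.

The example belongs to a class on which one step decides plan existence.

**Corollary.** *Suppose that $\Pi$ has two numeric variables, both initially in $\mathbb N$, and that all numeric effects are increments by integers. Suppose also that the numeric preconditions of each action are exactly the conditions $v\ge c$ for its effects $v\mathrel{-}=c$ with $c>0$. Then, for some $K$ depending only on $V$ and $A$, the formula $\Pi^U_1$ is satisfiable if and only if $\Pi$ has a plan.*

*Proof.* Taking the assignments to $V_B$ as control states gives a two-dimensional vector addition system with states. Leroux and Sutre (2004) prove that every such system has finitely many expressions $\beta_0\alpha_1^*\beta_1\cdots\alpha_r^*\beta_r$, where the $\alpha_i$ and $\beta_i$ are sequences of transitions, with the following property. If one configuration is reachable from another, then it is reachable along a path matching one of the expressions. Replace transitions by their actions, and let $K\ge N$ bound the total size of each expression. The problem is simple, so Lemma 1 and items 1 and 3 of Theorem 1 give the claim. ∎

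## Lower Bounds

We now ask whether a linear encoding can be smaller, whether it can cover nested repetitions, and whether a well-chosen pattern can do as well. For the first two questions we adapt the midpoint argument of Lubin, Zadik and Vielma (2017).

**Lemma 4.** *Let $S$ be the projection, on some rational variables, of the models of a linear formula of size $\ell$. If $S$ contains no midpoint of two distinct points of $S$, then $|S|\le3^\ell$.*

*Proof.* For each model, record the values of the Boolean variables, the parities of the integer variables, and the sign of the difference between the two sides of each arithmetic atom. There are at most $3^\ell$ records. Given two models with the same record, average their numeric values and keep their Boolean values. Integer variables remain integral and all signs are preserved, so the result is a model. Hence models with the same record project to the same point. ∎

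**Theorem 2.**

1. *There are sets of simple numeric actions, with $N$ arbitrarily large, for which the following holds. If one correct linear transition relation gives, for all $I$ and $G$, an encoding that dominates every $\Pi^<$, then it has size $\Omega(N\log N)$.*
2. *There are simple problems $\Pi(m)$, $m\in\mathbb N$, sharing their variables and four actions, with plans $(a_1^m;a_2;a_3^m;a_4)^m$, for which the following holds. Any fixed correct linear transition relation, with any fixed bound, solves only finitely many of them.*

*Proof.* 1. For $1\le i\le m$ take
$$a_i=\langle\{p_i=\bot,\ x_i=t\},\{p_i:=\top,\ t\mathrel{+}=1\}\rangle,$$
so that $N=\Theta(m)$. In the transition relation, substitute $t=0$, $p_i=\bot$ and $p'_i=\top$ for all $i$. Let $S$ be the projection of the models on $(x_1,\dots,x_m)$.

A decoded sequence executes every $a_i$ exactly once. By correctness, each point of $S$ is therefore a permutation of $(0,\dots,m-1)$. Conversely, take any such permutation as the initial value of $(x_1,\dots,x_m)$, with $t=0$ and all $p_i$ false. Let the goal be that all $p_i$ are true. Then $\Pi^<_1$ is satisfiable for the order that sorts the $x_i$, so by domination the permutation belongs to $S$.

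Thus $S$ consists of $m!$ points on a sphere. By Lemma 4, the size is at least $\log_3m!$.

2. Take
$$\begin{aligned}a_1&=\langle\{p=\bot\},\{x\mathrel{-}=1,\ y\mathrel{+}=1,\ z\mathrel{+}=1\}\rangle,\\ a_2&=\langle\{p=\bot,\ x=0\},\{p:=\top\}\rangle,\\ a_3&=\langle\{p=\top\},\{x\mathrel{+}=1,\ y\mathrel{-}=1\}\rangle,\\ a_4&=\langle\{p=\top,\ y=0\},\{p:=\bot,\ w\mathrel{+}=1\}\rangle.\end{aligned}$$
Initially $p=\bot$, $x=m$ and $y=z=w=0$. The goal is $p=\bot$, $y=0$ and $w=m$. The stated sequence is a plan.

Every plan consists of rounds of the form $a_1^*;a_2;a_3^*;a_4$, because a trailing $a_1$ would leave $y>0$. The sum $x+y$ is invariant, so each round starts with $x=m$ and executes $a_1$ exactly $m$ times. There are $m$ rounds, so the final value of $z$ is $m^2$.

Now treat $m$ as a rational variable in the formula with the given bound. This formula is linear, and the argument above applies to each of its models. Its projection on $m$ and the final value of $z$ therefore lies on a parabola. By Lemma 4 the projection is finite. ∎

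So, for $K=N$ and constant rates, the size in Theorem 1 is optimal in the worst case among linear transition relations independent of $I$ and $G$.

A pattern can also dominate all orders: repeat a list of all the actions $|A|$ times. Our last result shows that an efficient selection cannot improve on this asymptotically, even if it inspects $I$ and $G$. The proof prunes a self-reduction, in the manner of the arguments for approximable sets (Beigel, Kummer and Stephan 1995).

**Theorem 3.** *Unless NP = RP, no polynomial-time algorithm maps each problem $\Pi$ to a pattern $\prec$ of length $o(|A|^2)$ such that $\Pi^\prec$ dominates every $\Pi^<$. This holds even for problems with constant rates, $N=O(|A|)$ and goals of size polynomial in $|A|$.*

*Proof.* Assume that such an algorithm exists. We use it to decide whether a propositional formula $\varphi(y_1,\dots,y_m)$ is satisfiable. By adding unused variables, we may assume that $\varphi$ has size at most $m$, that $m\ge2$, and that the patterns returned for $2m$ actions have length at most $L=\lfloor m^2/16\rfloor$.

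Draw $M=m^2$ independent uniform permutations $\pi_1,\dots,\pi_M$ of $\{1,\dots,m\}$. A fixed word of length at most $L$ contains a uniform permutation as a subsequence with probability at most
$$\frac{L^m}{(m!)^2}\le\Big(\frac{e^2L}{m^2}\Big)^m\le2^{-m}.$$
There are at most $(m+1)^L\le2^{mL}$ such words over $\{1,\dots,m\}$. So, except with probability $2^{mL-m^3}\le1/4$, each of them misses some $\pi_c$. Rejection sampling with fair coins and a polynomial cutoff adds at most $1/4$ to the failure probability.

We maintain a list of partial assignments with this invariant: if $\varphi$ is satisfiable, some entry extends to a model of $\varphi$. When the list has at least $M$ entries, we remove one as follows. Take $M$ entries $\rho_1,\dots,\rho_M$, and form the problem with the $2m$ actions
$$b_i=\langle\emptyset,\{y_i:=\top\}\rangle,\qquad a_i=\langle\{p_i=\bot\},\{p_i:=\top,\ x_i:=t,\ t\mathrel{+}=1\}\rangle.$$
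All variables are initially $\bot$ or $0$. Reading each $\rho_c$ as a conjunction of literals, the goal is
$$\varphi\wedge\bigwedge_{i=1}^m p_i\wedge\bigvee_{c=1}^M\Big(\rho_c\wedge\bigwedge_{j=1}^m x_{\pi_c(j)}=j-1\Big).$$
No action is eligible for rolling, so this problem meets the restrictions in the statement. Compute its pattern $\prec$. Find $c$ such that $a_{\pi_c(1)};\dots;a_{\pi_c(m)}$ is not a subsequence of $\prec$, and remove $\rho_c$. If there is no such $c$, the random choice has failed, and we reject.

To check the invariant, suppose that the removed $\rho_c$ extends to a model of $\varphi$. Then the problem has a plan using each action at most once, so $\Pi^<_1$ is satisfiable for some $<$. By domination and (P), some subsequence of $\prec$ is a plan. This plan satisfies a disjunct $c'$ of the goal. Hence $\rho_{c'}$ extends to a model of $\varphi$, and the plan executes the $a_i$ in the order $\pi_{c'}$. That order occurs in $\prec$, so $c'\ne c$ and $\rho_{c'}$ remains in the list.

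Start with the empty assignment. For $i=1,\dots,m$, extend every entry by both values of $y_i$, and then prune until fewer than $M$ entries remain. Finally, accept if some entry satisfies $\varphi$. This takes polynomial time, never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $1/2$. Hence NP = RP. ∎

On these problems, $\Pi^U$ dominates all orders with a linear transition relation of size $O(|A|\log|A|)$. Unlike Theorem 1, Theorem 3 says nothing about selection procedures that take more than polynomial time, such as those that call an SMT solver.

## Conclusions

One transition relation of size $O(K\log K)$ dominates the correct encodings of all patterns of size at most $K$, for any $K\ge N$, and on some problems it is exponentially more succinct than any pattern. For linear transition relations independent of the initial state and goal, the logarithmic factor cannot be removed and nested repetitions cannot be added. Our results concern bounds and formula sizes. We have not implemented the encoding, and we make no claim about solving times.

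## References

Beigel, R.; Kummer, M.; and Stephan, F. 1995. Approximable Sets. *Information and Computation* 120.

Ben-Sasson, E.; Chiesa, A.; Genkin, D.; and Tromer, E. 2013. Fast Reductions from RAMs to Delegatable Succinct Constraint Satisfaction Problems. *ITCS*.

Blum, M.; Evans, W.; Gemmell, P.; Kannan, S.; and Naor, M. 1994. Checking the Correctness of Memories. *Algorithmica* 12.

Bofill, M.; Espasa, J.; and Villaret, M. 2017. Relaxed ∃-Step Plans in Planning as SMT. *IJCAI*.

Cardellini, M.; and Giunchiglia, E. 2025a. Temporal Numeric Planning with Patterns. *AAAI*, 26481–26489.

Cardellini, M.; and Giunchiglia, E. 2025b. Pushing the Envelope in Numeric Pattern Planning. *KR*, 762–772.

Cardellini, M.; Giunchiglia, E.; and Maratea, M. 2024. Symbolic Numeric Planning with Patterns. *AAAI*, 20070–20077. arXiv:2312.09963.

Decker, N.; and Pirogov, A. 2019. Flat Model Checking for Counting LTL Using Quantifier-Free Presburger Arithmetic. arXiv:1901.05692.

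Finkel, A.; and Leroux, J. 2002. How to Compose Presburger-Accelerations: Applications to Broadcast Protocols. *FSTTCS*.

Gurevich, Y.; and Shelah, S. 1989. Nearly Linear Time. *Logic at Botik*.

Kautz, H.; and Selman, B. 1992. Planning as Satisfiability. *ECAI*.

Leroux, J.; and Sutre, G. 2004. On Flatness for 2-Dimensional Vector Addition Systems with States. *CONCUR*.

Lubin, M.; Zadik, I.; and Vielma, J. P. 2017. Regularity in Mixed-Integer Convex Representability. arXiv:1706.05135.

Scala, E.; Ramírez, M.; Haslum, P.; and Thiébaux, S. 2016. Numeric Planning with Disjunctive Global Constraints via SMT. *ICAPS*.

Waksman, A. 1968. A Permutation Network. *Journal of the ACM* 15.
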